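\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}[1]{\overline{\{#1\}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Set}[1]{\mathcal{#1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\begin{document}

\title{Throughput-Optimal Multicast Service Chain Control with Polynomial Per-Slot Complexity and Long-Run Backlog}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cloud network that delivers a processed stream to $D$ destinations saves resources by duplicating packets on the way. The distributed policy of Cai, Llorca, Tulino, and Molisch does this with optimal throughput and a cost within $O(1/V)$ of the minimum, but it keeps $2^D$ queues per node and compares about $3^D$ weights per link in every slot. We show that neither exponential is needed. For fixed capacities, divisible data, and i.i.d.\ arrivals with finite second moments, we design a throughput-optimal policy with an $O(1/V)$ cost gap that needs no arrival statistics and uses only messages between neighbors, including sums along a spanning tree. Its per-slot computation, control memory, and control traffic are polynomial in the input length and in the logarithms of elapsed time and traffic. At load $1-\delta$, its long-run average backlog is at most $(1+V)/\delta$ times a polynomial in the size and numerical parameters of the instance. In contrast, we prove that the earlier policy has backlog $\Omega(2^D)$ on a star at load $7/8$. Our bound on the transient backlog is still exponential in $D$, and no deterministic polynomial-time policy can make it polynomial unless $\mathrm{P}=\mathrm{NP}$.
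\end{abstract}

\section{Introduction}

Conferencing, shared augmented reality, and vehicle coordination all pass a live stream through a chain of functions and hand the result to many users. A network that hosts such services must decide where each packet is processed, how it is routed, and where it is copied. It should do so without knowing the demand and without a central controller.

Cai, Llorca, Tulino, and Molisch \cite{cai21} solved this problem by extending backpressure \cite{te92} and its Lyapunov drift-plus-penalty (LDP) form \cite{neely,feng} to packets labeled with the set of destinations they still have to reach. Their main result \cite[Thm.~2]{cai21} states that the policy is throughput-optimal, with cost gap $O(1/V)$ and backlog $O(V)$ for a tunable parameter $V$. When the number $D$ of destinations is large, two questions remain:
\begin{itemize}
\item can these guarantees be kept without $2^D$ queues per node and $3^D-2^D$ weights per interface;
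\item can the backlog be made polynomial in $D$ as well?
\end{itemize}

On the first question, \cite{cai21} attributes the complexity to the Steiner tree problem and proposes to look for approximations. The journal version \cite{cai23} gives a polynomial variant that is suboptimal. Source routing \cite{umw,ucnc} is throughput-optimal but solves a Steiner tree problem in every slot, and an approximate solver guarantees only part of the capacity region \cite{zheng09}. Backpressure on a given set of trees \cite{sarkar,bui} is optimal only relative to that set.

The second question is tied to the first. Pick-and-compare \cite{tass98} and its generalizations \cite{suk} spread a hard optimization over many slots and keep the throughput, but the associated delay bounds are in general exponential \cite{yi}. Recent work on service graphs \cite{li26} reuses one exact solution for a whole frame, with a drift constant that grows with the frame length. Shah, Tse, and Tsitsiklis \cite{stt} proved hardness results for combining low complexity, high throughput, and low delay in wireless scheduling. Methods such as \cite{lifo} improve the dependence on $V$, which we leave unchanged, but they do not reduce the number of queues.

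In this paper we answer both questions affirmatively for the long-run averages studied in \cite{cai21}. As there, capacities are fixed, flows are real-valued, and arrivals are i.i.d.\ with finite second moments. Our contributions are as follows.
\begin{itemize}
\item We design a distributed, throughput-optimal policy with cost gap $B/V$, where $B$ is the usual second-moment constant. At load $1-\delta$ its long-run backlog is at most $(1+V)/\delta$ times a polynomial in the size and numerical parameters of the instance (Theorem~\ref{th:main}). It uses polynomially many queues, and polynomial time, memory, and control traffic per slot, with counters of logarithmic length (Theorem~\ref{th:complexity}). Unlike \cite{cai21}, it computes some sums along a spanning tree.
\item We bound the average backlog over every finite horizon. If a node may do $W$ times more work per slot, the bound is linear in $\lceil 2^D/W\rceil$.
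\item We show that the policy of \cite{cai21} has long-run backlog $\Omega(2^D)$ on a star, for every $V$ (Theorem~\ref{th:star}). We also show that a deterministic polynomial-time policy with polynomial backlog over all horizons would imply $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{th:hard}).
\end{itemize}

The policy runs backpressure on a short list of routes. The main observation is that the list does not have to contain a route that is optimal for the current queues. It only has to compete, on average over time, with each \emph{fixed} mixture of routes. This is a no-regret condition, and it can be met by updates so rare that their computation time drops out of the long-run bounds.

Several tools are borrowed. Combining regret with Lyapunov drift through a self-bounding inequality follows Huang, Golubchik, and Huang \cite{hgh}; see also \cite{rate}. Generating multicast trees from prices is column generation, used for static rate allocation in \cite{zheng08}. We use the be-the-leader argument \cite{kv}, Frank--Wolfe steps in place of projections \cite{hk,jaggi}, and nonlinear queue weights \cite{esp}. Our route search is a message-passing form of the polynomial-space Steiner tree algorithms of Nederlof \cite{ned} and Lokshtanov and Nederlof \cite{ln}.

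\section{System Model}

\subsection{Cloud Network}

The network is a weakly connected directed graph $(\Set V,\Set E)$ with nodes $1,\dots,n$, operating in slots $t=0,1,\dots$. The \emph{interfaces} of a node are its processor and its outgoing links, so there are $R=n+|\Set E|$ interfaces in all. Interface $\ell$ has capacity $C_\ell>0$ and unit cost $e_\ell\ge0$. Using it for a full slot costs $c_\ell=e_\ell C_\ell$.

\subsection{Service Chain}

There are $K$ sessions. Session $k$ has a source $o_k$, a destination set $\Set D_k$, and a chain of $M_k-1\ge0$ functions. Function $m$ has scaling factor $\xi_k^{(m)}>0$ and workload $r_k^{(m)}>0$. Let $D=\max_k|\Set D_k|$ and $M=\max_kM_k$. Each exogenous stream of \cite{cai21}, whatever its stage and status, counts as one session.

In slot $t$, $a_k(t)$ packets of session $k$ arrive. The vectors $(a_k(t))_k$ are i.i.d.\ over time, with mean $\lambda=(\lambda_k)_k$ and finite second moments. Data are divisible. We measure them in units of the input from which they derive, so a unit at stage $m$ has size $\Xi_k^{(m)}=\prod_{m'<m}\xi_k^{(m')}$.

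Following \cite{ucnc}, session $k$ has a \emph{layered graph} with at most $\nu=nM$ vertices $(i,m)$. Every arc $\alpha$ has an interface $\ell(\alpha)$ and a rate $\mu_\alpha$, which is the number of units it carries in a full slot:
\begin{itemize}
\item the arc $(i,m)\to(j,m)$ uses link $\ell=(i,j)$ and has rate $C_\ell/\Xi_k^{(m)}$;
\item the arc $(i,m)\to(i,m+1)$ uses the processor $\ell$ of node $i$ and has rate $C_\ell/(r_k^{(m)}\Xi_k^{(m)})$.
\end{itemize}
The \emph{root} is $(o_k,1)$, and the \emph{terminals} are $(d,M_k)$ for $d\in\Set D_k$. We assume that every terminal is reachable from the root and differs from it.

Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme arc rates, and put
\begin{equation*}
\sigma=n+M+K+\mu_{\max}+\mu_{\min}^{-1}+\|c\|_1+\sum\nolimits_k\E a_k(0)^2 .
\end{equation*}
We write $X\lesssim Y$ if $X\le\sigma^{O(1)}Y$ with an absolute constant in the exponent. Note that $D\le n\le\sigma$.

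\subsection{Data Management}

As in \cite{cai21}, each copy of a packet has a \emph{status} $q$, the set of terminals it must still reach. A new packet has all terminals in its status. A \emph{duplication decision} $(q,s)$ on arc $(v,u)$, where $\emptyset\ne s\subseteq q$, takes data of status $q$ from $v$. It sends a copy of status $s$ to $u$ and leaves a copy of status $q\setminus s$ at $v$. A terminal is removed from the status of a copy that reaches it, and copies with empty status disappear.

\begin{definition}[Route]
A route of session $k$ is an arborescence $\tau$ in its layered graph that starts at the root, contains all terminals, and has only terminals as leaves. Its load vector $x^\tau\in\mathbb R^R$ is given by
$x^\tau_\ell=\sum_{\alpha\in\tau:\,\ell(\alpha)=\ell}1/\mu_\alpha$.
\end{definition}

Let $\Set P_k$ be the convex hull of the load vectors of session $k$. Then $\Set P_k\subseteq[0,\kappa]^R$, where $\kappa=M/\mu_{\min}$.

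\section{Policy Space}

\subsection{Admissible Policies}

In every slot, a policy applies duplication decisions to data present at the start of the slot. Sending $f$ units over arc $\alpha$ occupies a fraction $f/\mu_\alpha$ of interface $\ell(\alpha)$. The total fraction $y_\ell(t)$ used on interface $\ell$ must be at most $1$, and the cost is $h(t)=\ip{c}{y(t)}$.

The network starts empty, and $\|Q(t)\|_1$ denotes the total amount of all copies at time $t$. We write
\begin{equation*}
\avg{z(t)}=\limsup_{T\to\infty}\frac1T\sum\nolimits_{t<T}z(t).
\end{equation*}
A policy is \emph{stable} if $\avg{\E\|Q(t)\|_1}<\infty$.

\subsection{Distributed Policies}

In a \emph{distributed} policy, a node initially knows its own interfaces, the session descriptions, $n$, $\mu_{\min}$, and the control parameters. It observes its own queues, and in each slot it exchanges one control message with each neighbor. As in backpressure, control messages travel in both directions of a link and do not use data capacity. No node is given the topology or the arrival statistics.

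\section{Queueing System}

Each session $k$ has a \emph{source queue} $Q_k$ and a nonempty \emph{list} of at most $R+1$ routes. In each listed route, we order the arcs that leave each vertex. The \emph{successors} of an arc $\alpha=(v,u)$ are the first arc leaving $u$ and the arc that follows $\alpha$ at $v$, whenever these exist. This arranges the arcs of the route in a binary tree of depth less than $\nu$. Its \emph{top}, at depth $0$, is the first arc leaving the root.

An \emph{operation} $b$ is an arc of a listed route. It inherits an interface $\ell(b)$ and a rate $\mu_b$, and different routes give different operations. All top operations of session $k$ draw from $Q_k$. Every other operation $b$ draws from its own \emph{relay queue} $Q_b$, located at the tail of its arc. The whole network therefore has at most
\begin{equation*}
H=K(R+1)\nu
\end{equation*}
queues.

\subsection{Queueing Dynamics}

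Applying $b$ to one unit removes the unit from the queue of $b$ and adds one unit to the queue of each successor. This is a duplication decision $(q,s)$. Here $q$ consists of the terminals that are heads of $b$ or of its descendants in the binary tree, and $s$ consists of the terminals at or below the head of $b$ in the route.

An interface that selects $b$ requests $\mu_b$ units. If the requests to a queue exceed its content, the content is handed out in a fixed order. Thus every queue obeys
\begin{equation}\label{eq:dyn}
Q(t+1)\le[Q(t)-\mu^{\rm out}]^++\mu^{\rm in},
\end{equation}
where $\mu^{\rm out}$ is the total request to the queue. For a source queue, $\mu^{\rm in}=a_k(t)$. For a relay queue, $\mu^{\rm in}$ is the request made for its parent operation.

\subsection{Problem Formulation}

We must choose the lists and the operations so as to minimize $\avg{\E h(t)}$ subject to stability. The benchmark is the class of all admissible policies, which are not restricted to lists.

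\section{Capacity Region}

Let $\Set Y(\lambda)=\sum_k\lambda_k\Set P_k$, and define
\begin{align*}
\Lambda&=\{\lambda\succeq0:\ y\preceq\one\text{ for some }y\in\Set Y(\lambda)\},\\
h^\star(\lambda)&=\min\{\ip cy:\ y\in\Set Y(\lambda),\ y\preceq\one\}.
\end{align*}
The description of the capacity region by routes is due to \cite{ucnc}, and a description by flows is given in \cite[Thm.~1]{cai21}. We prove the converse part because we need a finite-horizon form of it.

\begin{theorem}\label{th:cap}
For $\pi\succeq0$, let $J_k=\min_{x\in\Set P_k}\ip\pi x$ and $J=\max_kJ_k$. Every admissible policy satisfies
\begin{equation}\label{eq:converse}
\sum_{t<T}\sum_kJ_ka_k(t)\le\sum_{t<T}\ip{\pi}{y(t)}+J\|Q(T)\|_1 .
\end{equation}
No policy is stable if $\lambda\notin\Lambda$. If $\lambda\in\Lambda$, there is a constant $J^\star$ such that, for all $T$,
\begin{equation}\label{eq:costlb}
\sum\nolimits_{t<T}\E h(t)\ge Th^\star(\lambda)-J^\star\,\E\|Q(T)\|_1 .
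\end{equation}
In particular, every stable policy has $\avg{\E h(t)}\ge h^\star(\lambda)$.
\end{theorem}

\begin{IEEEproof}
Give arc $\alpha$ the length $\pi_{\ell(\alpha)}/\mu_\alpha$. The \emph{value} of a unit of status $q$ at $v$ is the least total length of an arc set containing paths from $v$ to all of $q$, truncated at $J$. A new unit of session $k$ has value $J_k$. Joining the arc $(v,u)$ to arc sets for the two resulting copies gives an arc set for the original. Hence a duplication decision lowers the total value by at most the length of its arc per unit. This proves \eqref{eq:converse}.

If $\lambda\notin\Lambda$, separation gives $\pi\succeq0$ with $\sum_k\lambda_kJ_k>\|\pi\|_1$, so $\E\|Q(T)\|_1$ grows linearly. If $\lambda\in\Lambda$, linear programming duality gives $p\succeq0$ with $h^\star(\lambda)=\min_{y\in\Set Y(\lambda)}\ip{c+p}{y}-\|p\|_1$. Taking $\pi=c+p$ yields \eqref{eq:costlb}. Finally, under a stable policy $\E\|Q(T)\|_1$ is bounded along a subsequence.
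\end{IEEEproof}

We say that $\lambda$ has \emph{load} $1-\delta$ if $\delta\in(0,1)$ and $\lambda/(1-\delta)\in\Lambda$. Every interior point of $\Lambda$ has such a $\delta$. We put
\begin{equation*}
h_\delta=(1-\delta)\,h^\star\big(\lambda/(1-\delta)\big)\le\|c\|_1 .
\end{equation*}

\section{Control Policy Design}

The policy has a cost parameter $V\ge0$ and an integer work parameter $1\le W\le2^D$. The choice $W=1$ gives polynomial complexity. Time is divided into \emph{frames}. A frame consists of a \emph{working period}, in which backpressure runs on fixed lists, and a \emph{pause}, in which the relay queues are emptied so that the lists can be replaced. Each frame has an accuracy parameter $N\ge1$.

\subsection{The LDP Approach}

Let $\psi_N(z)=z+z^2/N$ and $\Psi_N(z)=z^2/2+z^3/(3N)$. In a working period we use the Lyapunov function
\begin{equation}\label{eq:lyap}
\sum\nolimits_kQ_k^2/2+\sum\nolimits_{b\text{ not top}}\Psi_N(Q_b).
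\end{equation}
The cubic term keeps large backlogs at the sources, which will make the pauses short.

The \emph{pressure} of an operation $b$ of session $k$ is $P_b=Q_k$ if $b$ is a top operation, and $P_b=\psi_N(Q_b)$ otherwise. Define the weights and prices
\begin{align}
w_b&=\mu_b\Big(P_b-\sum\nolimits_{b'\text{ successor of }b}P_{b'}\Big)-Vc_{\ell(b)},\label{eq:weight}\\
p_\ell&=\max\big(\{0\}\cup\{w_b:\ell(b)=\ell\}\big),\quad
\pi_\ell=p_\ell+Vc_\ell .\nonumber
\end{align}
Under the \emph{max-weight rule}, interface $\ell$ selects an operation of weight $p_\ell$ if $p_\ell>0$, and idles otherwise. It needs only queue lengths at its own node and at one neighbor.

Let $\deg^+(i)$ be the out-degree of node $i$, and put
\begin{equation*}
B=\frac12\sum_k\E a_k(0)^2+\frac32\mu_{\max}^2\sum_{i\in\Set V}\big(1+\deg^+(i)\big)^2 .
\end{equation*}
Let $\E_t$ denote expectation given the arrivals before slot $t$.

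\begin{lemma}\label{le:drift}
Suppose that the max-weight rule is used in slot $t$, and let $\Delta(t)$ be the change of \eqref{eq:lyap}. For each $k$, let $x_k$ be any convex combination of the listed load vectors of session $k$. Then every queue is at most $\kappa\|\pi(t)\|_1$, and
\begin{align}
\E_t\{\Delta(t)+Vh(t)\}\le{}&B+\sum\nolimits_k\lambda_k\ip{\pi(t)}{x_k}-\|p(t)\|_1\nonumber\\
&+2B\big(\kappa\|\pi(t)\|_1+\mu_{\max}\big)/N.\label{eq:drift}
\end{align}
\end{lemma}

\begin{IEEEproof}
Since $w_b\le p_{\ell(b)}$, the pressure of $b$ exceeds the total pressure of its successors by at most $\pi_{\ell(b)}/\mu_b$. Sum this over $b$ and its descendants in a route $\tau$. The sum telescopes, so $P_b\le\ip\pi{x^\tau}\le\kappa\|\pi\|_1$. A queue is at most its pressure, which proves the first claim. Averaging over the top operations of session $k$ also gives
\begin{equation}\label{eq:fit}
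Q_k\le\ip{\pi}{x_k}.
\end{equation}

Consider a relay queue of length $Q$. Put $f=\min\{Q,\mu^{\rm out}\}$ and $\chi=1+2(\kappa\|\pi\|_1+\mu_{\max})/N$. We have $\Psi_N''\le\chi$ on $[0,Q+\mu_{\max}]$. By \eqref{eq:dyn} and Taylor's formula, the term of this queue in \eqref{eq:lyap} changes by at most
\begin{align*}
&\psi_N(Q)(\mu^{\rm in}-f)+\tfrac\chi2\big[(\mu^{\rm in})^2+f^2\big]\\
&\quad\le\psi_N(Q)(\mu^{\rm in}-\mu^{\rm out})+\tfrac\chi2\big[(\mu^{\rm in})^2+(\mu^{\rm out})^2\big].
\end{align*}
The second line uses $\psi_N(Q)\le\chi Q$ and $f^2+2Q(\mu^{\rm out}-f)\le(\mu^{\rm out})^2$. The same bound holds for a source queue with $Q$ in place of $\psi_N(Q)$.

Now sum over all queues. The requests at node $i$ total at most $(1+\deg^+(i))\mu_{\max}$. Each interface feeds at most two relay queues, and each relay queue has one parent. So the quadratic terms have conditional mean at most $\chi B$. By \eqref{eq:weight}, the linear terms plus $Vh(t)$ are at most $\sum_kQ_ka_k(t)-\|p\|_1$. Taking $\E_t$ and using \eqref{eq:fit} gives \eqref{eq:drift}.
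\end{IEEEproof}

\subsection{Control Policy}

By \eqref{eq:drift}, the lists should contain mixtures $x_k$ that are cheap for the prices accumulated over time. For $g\in\mathbb R^R$, let
\begin{equation}\label{eq:proj}
\hat x_k(g)=\argmin_{x\in\Set P_k}\ \ip gx+\tfrac12\|x\|_2^2 .
\end{equation}
This is the projection of $-g$ onto $\Set P_k$, so it is $1$-Lipschitz in $g$. The next lemma is proved in Section~\ref{sec:complexity}.

\begin{lemma}[List update]\label{le:list}
The nodes can compute an integer $L$, with $2n<L\lesssim\lceil2^D/W\rceil$, for which the following holds. Let $N\ge1$ be an integer known to all nodes. Let $g\succeq0$ satisfy $\|g\|_1\le N$, with $g_\ell$ known at interface $\ell$. Within $LN^8$ slots, a distributed procedure finds for each $k$ a list of at most $R+1$ routes and a convex combination $x_k$ of their load vectors such that $\|x_k-\hat x_k(g)\|_2\lesssim1/N$.
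\end{lemma}

Set $p(t)=\pi(t)=0$ outside working periods, and define
\begin{equation*}
G(t)=\sum_{t'<t}\pi(t'),\qquad
S(t)=L^2+\!\!\sum_{\substack{t'<t\\ t'\text{ working}}}\!\!\big(1+\|\pi(t')\|_1\big).
\end{equation*}
Interface $\ell$ stores $G_\ell$. The number $S$ serves as a clock that runs faster when the network is congested.

The policy begins with a start-up pause whose length is a fixed polynomial in $n$, $M$, and $K$. In it, breadth-first search builds a spanning tree for control messages and one route per session. From then on, pipelined sums along the spanning tree tell every node, by time $t+2n$, the value $S(t)$ and whether all relay queues were empty at time $t$. Frame $j$ starts at time $t_j$ and proceeds as follows.

1) Let $N=N_j$ be the least number in $\{1,2,4,\dots\}$ with $S(t_j)\le L^2N^{20}$. Put $\theta_j=L^2N^{19}$.

2) Use the max-weight rule on the current lists. Meanwhile, run Lemma~\ref{le:list} with $g=G(t_j)/\theta_j$, which has $\|g\|_1\le N$. The working period ends at the first time $t$ such that
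\begin{equation}\label{eq:stop}
t\ge t_j+LN^8\quad\text{and}\quad S(t-2n)\ge S(t_j)+L^2N^{18}.
\end{equation}

3) Pause. Source queues are not served. Each interface selects, among its own operations with a nonempty relay queue, one of least depth. The pause ends $2n$ slots after all relay queues are empty.

4) Install the lists computed in step 2, with empty relay queues, and start frame $j+1$.

All nodes can evaluate these conditions on time, so they agree on the frames. For a working slot $t$, we write $N(t)$ and $\theta(t)$ for the parameters of its frame. We write $x_k(t)$ for the combination that came with the list in use. In the first frame, it is the load vector of the start-up route.

\subsection{Performance Analysis}

\begin{theorem}\label{th:main}
Let the arrivals be i.i.d.\ with finite second moments, and let $\lambda$ have load $1-\delta$. For every $V\ge0$ and every $1\le W\le2^D$, the proposed policy satisfies
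\begin{align}
\avg{\E\|Q(t)\|_1}&\le H\kappa\Big[\frac B\delta+\Big(\|c\|_1+\frac{h_\delta-h^\star(\lambda)}\delta\Big)V\Big]\nonumber\\
&\lesssim(1+V)/\delta,\label{eq:backlog}\\
\avg{\E h(t)}&\le h^\star(\lambda)+B/V\qquad(\text{if }V>0).\label{eq:cost}
\end{align}
Moreover, for every horizon $T\ge1$,
\begin{equation}\label{eq:finite}
\frac1T\sum_{t<T}\E\|Q(t)\|_1\lesssim\frac{1+V}\delta+\frac{\lceil2^D/W\rceil}{\delta^{10}} .
\end{equation}
\end{theorem}

By Theorem~\ref{th:cap}, the policy is therefore throughput-optimal, and its cost tends to the minimum as $V\to\infty$. The constants $H$, $\kappa$, and $B$ depend neither on $W$ nor on the destination sets.

For the proof, fix $T\ge1$. We consider only frames that start before $T$, and we cut the last one at $T$. Define the random variables
\begin{align*}
U&=1+V+\max\nolimits_{k,\,t\le T}Q_k(t),\\
Z&=L^2+V^2+\sum\nolimits_{t<T}\big(1+\|\pi(t)\|_1+\|Q(t)\|_1\big),\\
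\bar N&=\big((Z+U^2)/L^2\big)^{1/20},\qquad\Gamma=L^2\bar N^{19}.
\end{align*}
A relay queue is at most $t\mu_{\max}$ at time $t$, and the source queues have finite second moments. Hence all expectations below are finite. The next two lemmas hold on every sample path.

\begin{lemma}\label{le:pause}
For $t\le T$ we have $\|\pi(t)\|_1+\|Q(t)\|_1\lesssim U$. The pause of a frame with parameter $N$ has $\lesssim\sqrt{NU}$ slots before $T$.
\end{lemma}

\begin{IEEEproof}
Put $u=\psi_N^{-1}(U)$, so that $u\le\min\{U,\sqrt{NU}\}$. We claim that, up to the end of the working period, a relay queue of depth $i$ is at most $u+i\mu_{\max}$. The queue starts empty. It receives data only when its parent has positive weight, and hence larger pressure. At that moment it is below $u$ if $i=1$, and below its parent's queue if $i>1$. It then receives at most $\mu_{\max}$, so the claim follows by induction on time.

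Let $u'=u+\nu\mu_{\max}$. Since $\psi_N(u')\le2\psi_N(u)+2\psi_N(\nu\mu_{\max})\lesssim U$, all pressures, prices, and queues in the working period are $\lesssim U$.

During the pause, the total amount that passes through a relay queue is at most the initial content of that queue and of the relay queues above it. This is at most $\nu u'$, which bounds the queues. In each slot in which some relay queue is nonempty, a nonempty relay queue of globally least depth is served. It either sends at least $\mu_{\min}$, or becomes empty for the rest of the pause. So the pause has at most $H(1+\nu u'/\mu_{\min})+2n\lesssim\sqrt{NU}$ slots.
\end{IEEEproof}

\begin{lemma}\label{le:error}
Let $T_0$ be the number of pause slots before $T$, and let $\sum'$ denote a sum over the working slots before $T$. For every $k$ and every $x\in\Set P_k$,
\begin{align}
UT_0&\lesssim\Gamma,\label{eq:e1}\\
{\sum}'\big(1+\|\pi(t)\|_1\big)/N(t)&\lesssim\Gamma,\label{eq:e2}\\
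{\sum}'\ip{\pi(t)}{x_k(t)-x}&\lesssim\Gamma.\label{eq:e3}
\end{align}
\end{lemma}

\begin{IEEEproof}
The parameters $N_j$ are nondecreasing. Since $L^2\le S(t_j)\le Z$, we have $N_j\le2\bar N$. Also $U\le L\bar N^{10}$. Call the increase of $S$ in a frame its \emph{mass}. By \eqref{eq:stop}, $L>2n$, and Lemma~\ref{le:pause}, a frame with parameter $N$ has mass at most
\begin{equation}\label{eq:mass}
L^2N^{18}+LN^8\max_{t<T}\big(1+\|\pi(t)\|_1\big)\lesssim L^2N^8\bar N^{10}.
\end{equation}
The frames with a common parameter $N$ form a \emph{phase}. Each of them starts with $0<S\le L^2N^{20}$, and each completed one has mass at least $L^2N^{18}$. So the phase has at most $N^2$ frames, and its frames other than the last have total mass at most $L^2N^{20}$. All sums over phases below are geometric sums over powers of two $N\le2\bar N$.

There are $\lesssim\bar N^2$ pauses, including the start-up. Lemma~\ref{le:pause} gives
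\begin{equation*}
UT_0\lesssim\bar N^{5/2}U^{3/2}\le L^{3/2}\bar N^{35/2}\le\Gamma,
\end{equation*}
which is \eqref{eq:e1}. A phase contributes $\lesssim L^2N^{19}+L^2N^7\bar N^{10}$ to the sum in \eqref{eq:e2}, which proves \eqref{eq:e2}.

For \eqref{eq:e3}, let $z(t)=\hat x_k(G(t+1)/\theta(t))$. This point minimizes
\begin{equation*}
\ip{G(t+1)}{z}+\tfrac12\theta(t)\|z\|_2^2
\end{equation*}
over $\Set P_k$. Call the minimum $\phi(t)$. Since $G(t+1)=G(t)+\pi(t)$ and $\theta$ is nondecreasing, $\phi(t)-\ip{\pi(t)}{z(t)}$ is at least the value of $\phi$ in the previous working slot. In the first working slot it is at least $0$. Summing, and testing the last minimum with $x$, we get
\begin{equation}\label{eq:btl}
{\sum}'\ip{\pi(t)}{z(t)-x}\le\tfrac12L^2(2\bar N)^{19}R\kappa^2\lesssim\Gamma.
\end{equation}

It remains to bound $\sum'\ip{\pi(t)}{x_k(t)-z(t)}$. Fix a phase. Each term is at most $\kappa\|\pi(t)\|_1$, so by \eqref{eq:mass} the first and last frames of the phase contribute $\lesssim L^2N^8\bar N^{10}$. Let $t$ lie in any other frame $j$ of the phase. Then $\theta_{j-1}=\theta_j=L^2N^{19}$, and $\|G(t+1)-G(t_{j-1})\|_2$ is at most the total mass of frames $j-1$ and $j$. Lemma~\ref{le:list} and the Lipschitz property of $\hat x_k$ give
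\begin{equation*}
\|x_k(t)-z(t)\|_2\lesssim\frac1N+\frac{L^2N^8\bar N^{10}}{L^2N^{19}}\lesssim\frac{\bar N^{10}}{N^{11}} .
\end{equation*}
These frames have total mass at most $L^2N^{20}$, so they contribute $\lesssim L^2N^9\bar N^{10}$. The sum over phases is $\lesssim\Gamma$. Together with \eqref{eq:btl}, this proves \eqref{eq:e3}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
\emph{Step 1: the mean of $\Gamma$.} Since $Q_k(t+1)\le Q_k(t)+a_k(t)$,
\begin{equation*}
\max_{t\le T}Q_k(t)^2\le\sum_{t<T}\big(2Q_k(t)a_k(t)+a_k(t)^2\big).
\end{equation*}
The arrival $a_k(t)$ is independent of $Q_k(t)$, so $\E U^2\lesssim\E Z$. As $\Gamma=L^{1/10}(Z+U^2)^{19/20}$, Jensen's inequality gives
\begin{equation}\label{eq:gamma}
\E\Gamma\lesssim L^{1/10}(\E Z)^{19/20}.
\end{equation}
Below, $\Theta_T$ denotes $\E\Gamma$ times a sufficiently large fixed power of $\sigma$.

\emph{Step 2: summing the drift.} Let $\Phi(t)$ equal \eqref{eq:lyap} if $t$ is a working slot, and $\sum_kQ_k(t)^2/2$ if $t$ is a pause slot. The type of slot $t$ is determined by earlier arrivals. Dropping the relay terms at the start of a pause can only lower $\Phi$, and they are zero when they return. Hence \eqref{eq:drift}, with $x_k=x_k(t)$, bounds $\E_t\{\Phi(t+1)-\Phi(t)+Vh(t)\}$ in working slots. In pause slots this quantity is at most $B+\sum_k\lambda_kQ_k(t)+V\|c\|_1$, and the last two terms are $\lesssim U$.

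Fix $y\in\Set Y(\lambda)$ and write $y=\sum_k\lambda_kx_k^\circ$ with $x_k^\circ\in\Set P_k$. In working slots,
\begin{equation*}
\ip{\pi(t)}y-\|p(t)\|_1=V\ip cy-\ip{p(t)}{\one-y}.
\end{equation*}
Sum the drift over $t<T$, use $\Phi(0)=0\le\Phi(T)$, and apply Lemma~\ref{le:error} with $x=x_k^\circ$. We obtain
\begin{align}
&\sum\nolimits_{t<T}\E\big\{Vh(t)+\ip{p(t)}{\one-y}\big\}\nonumber\\
&\qquad\le T\big(B+V\ip cy\big)+\Theta_T .\label{eq:master}
\end{align}

\emph{Step 3: a bound on $\E Z$.} Multiplying an optimal vector for $\lambda/(1-\delta)$ by $1-\delta$ gives $y\in\Set Y(\lambda)$ with $y\preceq(1-\delta)\one$ and $\ip cy=h_\delta$. For this $y$, \eqref{eq:master} implies
\begin{equation}\label{eq:prices}
\delta\sum_{t<T}\E\|p(t)\|_1\le BT+V\sum_{t<T}\big(h_\delta-\E h(t)\big)+\Theta_T .
\end{equation}
We bound the queues by Lemma~\ref{le:drift} in working slots, and by Lemma~\ref{le:pause} and \eqref{eq:e1} in pauses. This gives
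\begin{equation}\label{eq:queues}
\sum_{t<T}\E\|Q(t)\|_1\le H\kappa\sum_{t<T}\big(\E\|p(t)\|_1+V\|c\|_1\big)+\Theta_T .
\end{equation}
Combining \eqref{eq:gamma}, \eqref{eq:prices}, and \eqref{eq:queues} with $h(t)\ge0$, we get
\begin{equation*}
\E Z\lesssim L^2+V^2+\frac{(1+V)T}\delta+\frac{L^{1/10}(\E Z)^{19/20}}\delta .
\end{equation*}
If the last term is the largest, then $\E Z\lesssim L^2\delta^{-20}$. So in all cases
\begin{equation}\label{eq:Z}
\E Z\lesssim V^2+L^2\delta^{-20}+(1+V)T/\delta .
\end{equation}

\emph{Step 4: the three bounds.} Let $T\to\infty$ with everything else fixed. By \eqref{eq:gamma} and \eqref{eq:Z}, $\Theta_T=O(T^{19/20})$. Taking in \eqref{eq:master} a vector $y\preceq\one$ of cost $h^\star(\lambda)$ proves \eqref{eq:cost}.

By Lemma~\ref{le:pause} and Step 1, $\E\|Q(T)\|_1\lesssim\E U=O(\sqrt T)$. So \eqref{eq:costlb} gives $\sum_{t<T}\E h(t)\ge Th^\star(\lambda)-o(T)$. Inserting this into \eqref{eq:prices} and then using \eqref{eq:queues} proves \eqref{eq:backlog}.

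Finally, put $T_1=V+L\delta^{-10}$. For $T\ge T_1$, dividing \eqref{eq:Z} by $T$ gives \eqref{eq:finite}. For $T<T_1$, note that each unit has at most $D$ copies, because their statuses are disjoint. Thus $\E\|Q(t)\|_1\le Dt\sum_k\lambda_k\lesssim T_1$ for $t<T$, and \eqref{eq:finite} holds again.
\end{IEEEproof}

\subsection{Complexity Issue}\label{sec:complexity}

Let $A(t)$ be the total number of packets that arrive before slot $t$.

\begin{theorem}\label{th:complexity}
Suppose that the network data and $V$ are rational. The proposed policy is deterministic and distributed, and uses at most $H$ queues. In slot $t$, the running time, the control memory, and the number of control bits of each node are at most $W$ times a polynomial in the input length and $\log(2+t+A(t))$.
\end{theorem}

We first give the list update.

\begin{IEEEproof}[Proof of Lemma~\ref{le:list}]
We treat the sessions one after another.

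\emph{Step 1: a cheapest route.} Let each arc have an integer length $\omega_\alpha\in[0,\Omega]$, known at its tail, where $\Omega\ge1$ is known to all nodes. A \emph{branching walk} from $v$ \cite{ned} is an ordered rooted tree with a map into the layered graph that sends its root to $v$ and its parent--child pairs to arcs. Its length counts arcs with multiplicity. For a set $X$ of terminals, let $F^X_{v,l}(z)$ be the generating polynomial, by length, of the branching walks from $v$ that have $l$ edges and avoid $X$. Then $F^X_{v,0}=\mathbb I\{v\notin X\}$. Splitting off the first child gives
\begin{equation}\label{eq:walk}
F^X_{v,l}=\sum_{\alpha=(v,u)}z^{\omega_\alpha}\sum_{l'=0}^{l-1}F^X_{u,l'}\,F^X_{v,l-1-l'}\qquad(l\ge1).
\end{equation}
By inclusion--exclusion,
\begin{equation*}
F=\sum\nolimits_X(-1)^{|X|}\sum\nolimits_{l<\nu}F^X_{{\rm root},l}
\end{equation*}
counts the branching walks from the root that have fewer than $\nu$ edges and visit every terminal. Every route is such a walk, and the image of every such walk contains a route. So the lowest degree in $F$ is the least length of a route, and $F=0$ if there is no route.

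The degree of $F$ is at most $d=\nu\Omega$. Its coefficients lie in $[0,2^\beta]$ with $\beta=\lceil\nu\log_2(4\nu)\rceil$, since there are at most $4^l$ ordered trees with $l$ edges. Take the first $\beta$ primes above $d+1$. They are $O(d+\beta^2)$ by Chebyshev's bounds, and each node finds them by trial division in $\lesssim\Omega^2$ slots. A coefficient is zero if and only if it is zero modulo all these primes. Modulo such a prime $\rho$, the coefficient of $z^i$, for $0\le i\le d$, equals
\begin{equation*}
-\sum\nolimits_{z=1}^{\rho-1}z^{-i}F(z).
\end{equation*}

The nodes run through all tuples $(i,\rho,z,X)$ in lexicographic order, handling $W$ sets $X$ at a time. For each batch they evaluate \eqref{eq:walk} modulo $\rho$ in $\nu$ slots, one value of $l$ per slot. A vertex needs only its own earlier values and those of its out-neighbors. The source keeps a running sum, and the other values are then discarded. Thus the least length is found and broadcast in $\lesssim\Omega^2\lceil2^D/W\rceil$ slots.

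Next, go through the at most $\nu^2$ possible arcs. Repeat the computation without each arc in turn, and delete the arc from the search if the least length is unchanged. The remaining arcs contain a cheapest route. They contain nothing else, because any further arc would have been deleted when it was tested.

\emph{Step 2: approximating \eqref{eq:proj}.} Let $f$ be the objective in \eqref{eq:proj}, and let $x^{(0)}$ be the load vector of a listed route. For $i=0,\dots,N^2-1$, apply Step 1 with
\begin{equation*}
\omega_\alpha=\big\lceil N^2(g+x^{(i)})_{\ell(\alpha)}/\mu_\alpha\big\rceil
\end{equation*}
and $\Omega=\lceil N^2(N+\kappa)/\mu_{\min}\rceil\lesssim N^3$. The resulting route $\tau_i$ minimizes $\ip{\nabla f(x^{(i)})}{x^\tau}$ to within $\nu/N^2$. Set
\begin{equation*}
x^{(i+1)}=(1-\zeta_i)x^{(i)}+\zeta_ix^{\tau_i},\qquad\zeta_i=2/(i+2).
\end{equation*}
Each interface updates its own coordinate. Let $\varepsilon_i=f(x^{(i)})-\min_{\Set P_k}f-\nu/N^2$. Expanding $f$ and using convexity gives
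\begin{equation*}
\varepsilon_{i+1}\le(1-\zeta_i)\varepsilon_i+\zeta_i^2R\kappa^2/2 .
\end{equation*}
By induction, $\varepsilon_i\le2R\kappa^2/(i+2)$ for $i\ge1$. Since $f$ is $1$-strongly convex, the point $x_k=x^{(N^2)}$ satisfies
\begin{equation*}
\|x_k-\hat x_k(g)\|_2^2\le2(\nu+2R\kappa^2)/N^2 .
\end{equation*}

\emph{Step 3: keeping the list short.} We maintain $x^{(i)}$ as a convex combination over routes whose vectors $(x^\tau,1)$ are linearly independent. There are at most $R+1$ such routes. Each node stores only its own arcs of them, and the source stores the coefficients. After $\tau_i$ is added, the Gram matrix of these vectors is summed along the spanning tree. If it is singular, its kernel gives the linear dependency, which is unique up to scale. As in the proof of Carath\'eodory's theorem, the source moves the coefficients along this dependency until a decreasing one reaches zero, and that route is discarded. This preserves the point and restores independence. At the end, depths and statuses are passed along the surviving routes.

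The whole procedure takes $\lesssim N^2\Omega^2\lceil2^D/W\rceil\lesssim N^8\lceil2^D/W\rceil$ slots. The hidden factor is a fixed polynomial in $n$, $M$, $K$, and $\lceil1/\mu_{\min}\rceil$, which determines $L$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:complexity}]
Ties are broken in a fixed order. In one slot, a node evaluates at most $H$ weights, forwards polynomially many partial sums, and performs at most $W$ steps of \eqref{eq:walk} or one Gaussian elimination. So it is enough to bound the lengths of the numbers.

Every queue is at most $A(t)$ and is an integer combination of $1$ and the rates $\mu_\alpha$. The parameters $N_j$ are powers of two and are at most $2S(t)$. Hence the queues, the prices, $G$, $S$, and $N$ have lengths polynomial in the input length and $\log(2+t+A(t))$. The same then holds for the residues and loop indices in Step 1 above. In Step 2,
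\begin{equation*}
x^{(i)}=\sum\nolimits_{j<i}\frac{2(j+1)}{i(i+1)}\,x^{\tau_j}\qquad(i\ge1)
\end{equation*}
has such a length as well. The coefficients in Step 3 are uniquely determined by $x^{(i)}$ and the independent vectors, so Cramer's rule bounds their lengths.
\end{IEEEproof}

\section{Lower Bounds}

\subsection{Backlog of the Earlier Policy}

For a service without functions, the policy of \cite{cai21,cai23} keeps a queue $Q_i^q$ for each node $i$ and status $q$, with $Q_i^\emptyset=0$. Link $(i,j)$ maximizes
\begin{equation}\label{eq:old}
Q_i^q-Q_i^{q\setminus s}-Q_j^s-Ve_{ij}
\end{equation}
over all $(q,s)$, and transmits at full rate if the maximum is positive. The backlog bound in \cite[Thm.~2]{cai21} contains a term $B/\epsilon$, where the margin $\epsilon$ is added to the arrival rate of each of the exponentially many queues. The next theorem shows that the exponential hidden in this term is really incurred.

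Consider the star with links $(o,u)$ and $(u,d_1),\dots,(u,d_D)$, and with unit capacities and costs. One session without functions sends from $o$ to $\Set D=\{d_1,\dots,d_D\}$. Its arrivals are Bernoulli with mean $7/8$.

\begin{theorem}\label{th:star}
On this star, for every $V\ge0$ and every tie-breaking rule, the policy \eqref{eq:old} has
\begin{equation*}
\avg{\E\|Q(t)\|_1}\ge\tfrac12(2^D-1)\max\{1,V-D\}.
\end{equation*}
The proposed policy has $\avg{\E\|Q(t)\|_1}\le(1+V)(D+1)^{O(1)}$.
\end{theorem}

\begin{IEEEproof}
The second claim is \eqref{eq:backlog} with $\delta=1/8$. For the first, we may assume that the policy is stable. Then $\E\|Q(T)\|_1$ is bounded along a sequence $T\to\infty$, and we work along this sequence.

All queues are integers, so link $(o,u)$ always transmits real packets. Let $I(t)=1$ if it transmits with the decision $(\Set D,\Set D)$ in slot $t$, and $I(t)=0$ otherwise. A packet with no copy left at $o$ has crossed this link either once with that decision or at least twice. Hence
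\begin{equation*}
T\ge2\big(A(T)-\|Q(T)\|_1\big)-\sum\nolimits_{t<T}I(t),
\end{equation*}
and so $\sum_{t<T}\E I(t)\ge3T/4-O(1)$. Call $t$ \emph{good} if $I(t-1)=I(t)=1$. Since $I(t-1)I(t)\ge I(t-1)+I(t)-1$, the expected number of good slots before $T$ is at least $T/2-O(1)$.

In a good slot, $(\Set D,\Set D)$ has at least the weight of $(\Set D,s)$. Therefore
\begin{equation*}
Q_o^{\Set D\setminus s}(t)+Q_u^s(t)\ge Q_u^{\Set D}(t)\qquad(\emptyset\ne s\subseteq\Set D).
\end{equation*}
Different sets $s$ involve different queues on the left. Summing over $s$ gives $\|Q(t)\|_1\ge(2^D-1)Q_u^{\Set D}(t)$.

In a good slot, $Q_u^{\Set D}(t)\ge1$ because $I(t-1)=1$. Moreover, packets leave this queue only when it exceeds $V$, and at most $D$ leave in a slot. So it stays above $V-D$ once more than $V$ packets have entered it. This is the case in all but at most $V$ good slots, and the claim follows.
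\end{IEEEproof}

\subsection{Complexity-Transient Tradeoff}

The bound \eqref{eq:finite} trades the work per slot against the backlog over finite horizons, and the product of the two is $2^D$ up to polynomial factors. The following reduction, in the spirit of \cite{stt}, limits how far this product can be reduced.

\begin{theorem}\label{th:hard}
Let $f_1(D),f_2(D)\in\{1,\dots,2^D\}$ be computable in time polynomial in $D$. Consider a deterministic policy, possibly centralized, that is admissible on all instances with two sessions, no functions, and constant arrivals. Suppose that it spends at most $f_1(D)$ times a polynomial in the input length and $\log(2+t)$ steps on slot $t$, preprocessing included. Suppose also that at load $1-\delta$ it guarantees
\begin{equation*}
\sup_{T\ge1}\frac1T\sum\nolimits_{t<T}\|Q(t)\|_1\le f_2(D)(\sigma/\delta)^{O(1)}.
\end{equation*}
Then Set Cover with $D$ elements and $m$ sets can be decided in time $f_1(D)f_2(D)(D+m)^{O(1)}$. In particular, $f_1$ and $f_2$ cannot both be polynomial unless $\mathrm P=\mathrm{NP}$.
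\end{theorem}

\begin{IEEEproof}
Let the sets $X_1,\dots,X_m$ have union $\{1,\dots,D\}$. We ask whether $j$ of them suffice, where $1\le j<m$. For each $i$, create links $(o,u_i)$ and $(u_i,d_0)$, and links $(u_i,d_l)$ for $l\in X_i$. All capacities are $1+1/(2m)$ and all costs are $0$. Session 1 sends one packet per slot from $o$ to $\{d_1,\dots,d_D\}$. Session 2 sends $m-j$ packets per slot from $o$ to $d_0$.

If $j$ sets suffice, send session 1 through their nodes, and one packet of session 2 through each other node $u_i$. Every link then carries at most one packet per slot, so the load is $1-1/(2m+1)$. Thus the average backlog over any horizon is at most a computable integer $\beta=f_2(D)(D+m)^{O(1)}$.

Otherwise, apply \eqref{eq:converse} with $\pi_\ell=C_\ell$ on the links leaving $o$ and $\pi_\ell=0$ elsewhere. Then $j+1\le J_1\le m$ and $J_2=1$, so
\begin{equation*}
(m+1)t\le(m+\tfrac12)t+m\|Q(t)\|_1 .
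\end{equation*}
Hence $\|Q(t)\|_1\ge t/(2m)$, and the average backlog over $T=8m\beta+1$ slots is at least $2\beta$.

Simulating the policy for $T$ slots separates the two cases. The backlog is a signed sum of the arrivals and the amounts chosen by the policy, so polynomially many bits suffice to follow it within an error of $1/4$.
\end{IEEEproof}

\begin{remark}
According to the recent preprint \cite{fpt}, Set Cover has a $2^{o(D)}(D+m)^{O(1)}$ algorithm only if $\mathrm{FPT}=\mathrm W[1]$. With that result, Theorem~\ref{th:hard} excludes $f_1f_2=2^{o(D)}$ unless $\mathrm{FPT}=\mathrm W[1]$. We do not claim that the base $2$ is optimal. The Set Cover Conjecture, which would have implied this, is refuted in \cite{cmz,kkn}.
\end{remark}

\section{Conclusions}

We showed that distributed multicast service chain control can have optimal throughput and an $O(1/V)$ cost gap together with polynomial per-slot complexity and polynomial long-run backlog, for fixed capacities, divisible data, and i.i.d.\ arrivals. The policy of \cite{cai21} is exponential in both respects in the worst case. The hardness of the Steiner tree problem affects only the transient. Our polynomials have high degree, and for small $D$ the earlier policy may well perform better. Lowering these degrees and removing the sums along the spanning tree remain open.

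\begin{thebibliography}{99}

\bibitem{cai21} Y. Cai, J. Llorca, A. M. Tulino, and A. F. Molisch, ``Optimal multicast service chain control: Packet processing, routing, and duplication,'' in \emph{Proc. IEEE ICC}, 2021; arXiv:2205.15557.

\bibitem{te92} L. Tassiulas and A. Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol.~37, 1992.

\bibitem{neely} M. J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.

\bibitem{feng} H. Feng, J. Llorca, A. M. Tulino, and A. F. Molisch, ``Optimal dynamic cloud network control,'' \emph{IEEE/ACM Trans. Netw.}, vol.~26, 2018.

\bibitem{cai23} Y. Cai, J. Llorca, A. M. Tulino, and A. F. Molisch, ``Decentralized control of distributed cloud networks with generalized network flows,'' \emph{IEEE Trans. Commun.}, vol.~71, 2023; arXiv:2204.09030.

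\bibitem{umw} A. Sinha and E. Modiano, ``Optimal control for generalized network-flow problems,'' \emph{IEEE/ACM Trans. Netw.}, vol.~26, 2018.

\bibitem{ucnc} J. Zhang, A. Sinha, J. Llorca, A. M. Tulino, and E. Modiano, ``Optimal control of distributed computing networks with mixed-cast traffic flows,'' in \emph{Proc. IEEE INFOCOM}, 2018; arXiv:1805.10527.

\bibitem{zheng09} X. Zheng, C. Cho, and Y. Xia, ``Algorithms and stability analysis for content distribution over multiple multicast trees,'' in \emph{Proc. IEEE CDC}, 2009.

\bibitem{sarkar} S. Sarkar and L. Tassiulas, ``A framework for routing and congestion control for multicast information flows,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.

\bibitem{bui} L. Bui, R. Srikant, and A. Stolyar, ``Optimal resource allocation for multicast sessions in multi-hop wireless networks,'' \emph{Phil. Trans. R. Soc. A}, vol.~366, 2008.

\bibitem{tass98} L. Tassiulas, ``Linear complexity algorithms for maximum throughput in radio networks and input queued switches,'' in \emph{Proc. IEEE INFOCOM}, 1998.

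\bibitem{suk} T. Suk and J. Shin, ``Scheduling using interactive optimization oracles for constrained queueing networks,'' arXiv:1407.3694.

\bibitem{yi} Y. Yi, A. Prouti\`ere, and M. Chiang, ``Complexity in wireless scheduling: Impact and tradeoffs,'' in \emph{Proc. ACM MobiHoc}, 2008.

\bibitem{li26} P. Li, J. Zhang, J. Llorca, X. Fu, X. Cheng, and C. Chen, ``Throughput-optimal control of distributed computing networks for service DAGs,'' arXiv:2611.05007, 2026.

\bibitem{stt} D. Shah, D. N. C. Tse, and J. N. Tsitsiklis, ``Hardness of low delay network scheduling,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{lifo} L. Huang, S. Moeller, M. J. Neely, and B. Krishnamachari, ``LIFO-backpressure achieves near optimal utility-delay tradeoff,'' arXiv:1008.4895.

\bibitem{hgh} J. Huang, L. Golubchik, and L. Huang, ``Queue scheduling with adversarial bandit learning,'' arXiv:2303.01745, 2023.

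\bibitem{rate} P. Promponas \emph{et al.}, ``Throughput-optimal scheduling via rate learning,'' arXiv:2409.09198, 2024.

\bibitem{zheng08} X. Zheng, C. Cho, and Y. Xia, ``Optimal peer-to-peer technique for massive content distribution,'' in \emph{Proc. IEEE INFOCOM}, 2008.

\bibitem{kv} A. Kalai and S. Vempala, ``Efficient algorithms for online decision problems,'' \emph{J. Comput. Syst. Sci.}, vol.~71, 2005.

\bibitem{hk} E. Hazan and S. Kale, ``Projection-free online learning,'' in \emph{Proc. ICML}, 2012.

\bibitem{jaggi} M. Jaggi, ``Revisiting Frank--Wolfe: Projection-free sparse convex optimization,'' in \emph{Proc. ICML}, 2013.

\bibitem{esp} A. Eryilmaz, R. Srikant, and J. R. Perkins, ``Stable scheduling policies for fading wireless channels,'' \emph{IEEE/ACM Trans. Netw.}, vol.~13, 2005.

\bibitem{ned} J. Nederlof, ``Fast polynomial-space algorithms using inclusion-exclusion,'' \emph{Algorithmica}, vol.~65, 2013.

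\bibitem{ln} D. Lokshtanov and J. Nederlof, ``Saving space by algebraization,'' in \emph{Proc. ACM STOC}, 2010.

\bibitem{fpt} ``On problems exactly as hard as FPT = W[1],'' arXiv:2612.10657, 2026.

\bibitem{cmz} L. Chen, Y. Mao, and G. Zhang, ``Refuting the Set Cover Conjecture via decision sparsification,'' arXiv:2612.05587, 2026.

\bibitem{kkn} T. Koana, S. Kumabe, and J. Nederlof, ``Subexponential-time algorithms for $k$-Set Cover and Hamiltonicity via containers,'' arXiv:2612.05927, 2026.

\end{thebibliography}

\end{document}
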